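# On the Existence of a Robust Multivariate Median Whose Stability Does Not Depend on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The univariate median withstands gross errors in a minority of the observations, and it moves by at most $\delta$ when every observation moves by at most $\delta$. We show that both properties can be kept in $\mathbf R^d$ at the price of an absolute constant $C$. There is a location measure, defined for all distributions and equivariant under rigid motions and changes of scale, which moves by at most $C\delta$ under such perturbations, and whose projections fit the medians of the projected distribution to within $C$ times the smallest possible uniform error. Earlier stability bounds for high-breakdown medians grow like $\sqrt d$. The new measure has breakdown point $1/2$, and its maximum bias at a spherical normal distribution is within a constant factor of the minimax bias. At distributions whose projections have unique medians, it is weakly continuous and equals the point of halfspace symmetry whenever there is one. For $d\ge2$, requiring in addition stability with constant one, affine equivariance, or preservation of stochastic order would force the sample mean. The existence proof is nonconstructive.

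AMS Subject Classification: Primary 62H05; Secondary 62G35.

Key words and phrases: multidimensional median; halfspace symmetry; rounding error; Lipschitz selection.

## 1 Introduction

Zuo and Serfling (2000) introduced halfspace symmetry and compared the $L^2$, halfspace, projection, and simplicial medians. Their criteria were equivariance, preservation of stochastic order, agreement with the point of symmetry, and breakdown point. They set the second criterion aside as too demanding, and favored the two medians based on projection pursuit.

Something practical is lost along with stochastic order. On the line, a translation equivariant and order preserving measure moves by at most $\delta$ if each observation is rounded or mismeasured by at most $\delta$. Small errors in all observations and large errors in a few are the two disturbances behind Hampel's (1971) notion of robustness. For $d\ge2$, each of the four medians can magnify the first kind by an arbitrarily large factor (Section 2.2). We ask whether a median can have the resistance to gross errors that projection pursuit provides, and yet be as stable as the univariate median.

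The closest earlier work is that of Durocher and Kirkpatrick (2009) in the plane and Basu, Bhattacharya and Talukdar (2012) in $\mathbf R^d$. By averaging the medians of all projections, they obtain a median with breakdown point $1/2$ whose Lipschitz constant is at most of order $\sqrt d$. The coordinatewise median also has the bound $\sqrt d$. On the other side, projection pursuit gives contamination bias that does not grow with $d$ (see Zhu, Jiao and Steinhardt (2020)). Such results bound the distance from an estimate to the true center. They do not give a Lipschitz bound between the estimates computed from two nearby datasets.

Our main result, Theorem 3.1, provides a single location measure $\psi$ such that, with $C$ independent of the dimension and of the distribution,

- $\|\psi(X)-\psi(Y)\|\le C\delta$ whenever $\|X-Y\|\le\delta$ almost surely, and
- $\displaystyle\sup_{\|u\|=1}|u'\psi(X)-\mathrm{Med}(u'X)|\le C\min_x\sup_{\|u\|=1}|u'x-\mathrm{Med}(u'X)|$.

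The second property makes $\psi$ locate the point of halfspace symmetry when the projections have unique medians. It also gives dimension-free bounds for contamination bias.

The theorem selects a point from a convex set in a Lipschitz way. It does not follow from a general selection principle, since every rule for choosing a point from each compact convex subset of $\mathbf R^d$ has Lipschitz constant at least of order $\sqrt d$ in the Hausdorff metric (Przesławski and Yost (1989)). The special fact we exploit is Theorem 2.1 of Zuo and Serfling: points of halfspace symmetry can fail to be unique only along a line. We prove a quantitative, dimension-free form of it and combine this with the Markov chain duality of Ball (1992).

Section 2 formulates stability and shows what cannot be required along with it. Section 3 gives the main result and its consequences. Section 4 contains concluding discussion, and the longest proof is deferred to the Appendix.

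## 2 Stability of Multivariate Location Measures

### 2.1 Definitions and First Properties

We write $\|\cdot\|$ for Euclidean norm, $F_X$ for the distribution of $X$, and $\psi(X)$ for $\psi(F_X)$. If $X$ has distribution $F$, then $AF+b$ is the distribution of $AX+b$. A dataset is identified with its empirical distribution. The medians of a real random variable $Y$ form an interval, whose midpoint is denoted by $\mathrm{Med}(Y)$.

We say that $F_X$ *has unique medians* if this interval is a single point for every $u'X$. This holds, for example, if the support is connected, and for every dataset of odd size. A distribution is *halfspace symmetric* (H-symmetric) about $\theta$ if every closed halfspace containing $\theta$ has probability at least $1/2$. Equivalently, $u'\theta$ is a median of $u'X$ for every $u$.

To the three criteria of Zuo and Serfling we add a fourth.

**C1** (affine equivariance) $\psi(AX+b)=A\psi(X)+b$ for nonsingular $A$.

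**C2** (order preservation) $\psi(X)\le\psi(Y)$ coordinatewise if $X$ is stochastically smaller than $Y$.

**C3** (center location) $\psi(F)=\theta$ if $F$ is H-symmetric about the unique point $\theta$.

**C4** (stability with constant $L$) $\|\psi(X)-\psi(Y)\|\le L\delta$ if $\|X-Y\|\le\delta$ almost surely.

*Rigid-body equivariance* means C1 for orthogonal $A$.

For $X$ and $Y$ with distributions $F$ and $G$, define
$$O(x;F)=\sup_{\|u\|=1}|u'x-\mathrm{Med}(u'X)|,\qquad r(F)=\inf_x O(x;F),$$
$$\mu(F,G)=\sup_{\|u\|=1}|\mathrm{Med}(u'X)-\mathrm{Med}(u'Y)|.$$
Thus $O$ is the outlyingness that defines the projection median (Tyler (1994)), with the scale factor omitted. When medians are unique, $r(F)$ vanishes exactly for H-symmetric $F$, and it is the radius of the "yolk" of voting theory (McKelvey (1986)). Let $s(F)$ be the least radius of a closed ball of probability at least $3/4$.

**Lemma 2.1** (i) *The function $O(\cdot;F)$ is finite, convex and 1-Lipschitz, and attains its infimum. Denote by $\theta(F)$ its minimizer nearest the origin.*

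(ii) *We have $|O(x;F)-O(x;G)|\le\mu(F,G)$, hence $|r(F)-r(G)|\le\mu(F,G)$, and*
$$\|x-y\|\le O(x;F)+O(y;G)+\mu(F,G).\tag{1}$$

(iii) *If $\|X-Y\|\le\delta$ almost surely, then $\mu(F_X,F_Y)\le\delta$.*

(iv) *If a closed ball with center $c$ and radius $a$ has probability exceeding $1/2$, then $O(c;F)\le a$. Hence $r(F)\le s(F)$ and $P(\|X-\theta(F)\|\le3s(F))\ge3/4$.*

PROOF. Part (ii) is the triangle inequality. Part (iii) holds because Med is monotone and translation equivariant. In (iv), all medians of $u'X$ lie in the projection of the ball, and the last assertion then follows from (1). For (i), finiteness follows from (iv), and $O(x;F)\to\infty$ as $\|x\|\to\infty$ by (1). □

Note that $\theta(aQF)=aQ\theta(F)$ for $a>0$ and orthogonal $Q$.

### 2.2 Interrelations of the Criteria

The following elementary result limits what can be asked. Case (ii) is essentially a known fact about continuous affine equivariant functionals; see Dudley (2006, Theorem 4).

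**Theorem 2.1** *Let $d\ge2$, and let $\psi$ be rigid-body equivariant on datasets of size $n$. Then $\psi$ is the sample mean if it satisfies any one of the following:*

(i) *C4 with $L=1$;*

(ii) *C1, and C4 with some finite $L$;*

(iii) *C2.*

PROOF. Regard $\psi$ as a symmetric function of $x_1,\dots,x_n$. We first show that it is Lipschitz and that its partial Jacobians $J_i$, which then exist almost everywhere, are multiples of the identity. Translation equivariance gives $\sum J_i=I$.

In case (i), $\sum\|J_i'u\|\le\|u\|=\|\sum J_i'u\|$. Hence $J_i'u$ is a multiple of $u$ for every $u$.

In case (ii), the Jacobians at $(Ax_1,\dots,Ax_n)$ are $AJ_iA^{-1}$. These are bounded over all nonsingular $A$ only if $J_i$ is a multiple of $I$.

In case (iii), moving $x_i$ by $v$ changes $\psi$ by a vector lying in every orthogonal image of the positive orthant that contains $v$. The change is therefore $\lambda v$ with $\lambda\ge0$. Moving the remaining points by $v$ as well shows that $\lambda\le1$.

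Thus $J_i=c_iI$ in each case, so the $k$th coordinate of $\psi$ depends only on the $k$th coordinates of the data. Then $c_i$ is almost everywhere both a function of the first coordinates and a function of the second coordinates. It is therefore constant, and equals $1/n$ by symmetry. Finally, $\psi(0,\dots,0)=0$ by equivariance. □

In particular, the halfspace, projection and simplicial medians fail C4. Nor can an affine equivariant version of the Oja median satisfy C2, contrary to a remark in Section 4 of Zuo and Serfling (2000).

**Example 2.1** *Unrestricted C3 is incompatible with C4.* For $a,b>0$, the four points $(-1,\pm a)$, $(1,\pm b)$ are H-symmetric about the unique point $((a-b)/(a+b),0)$. Passing from $(a,b)=(\delta,\delta)$ to $(\delta,3\delta)$ moves this point by $1/2$, however small $\delta$ is. The point is also the $L^2$ median, which therefore fails C4. These datasets do not have unique medians. □

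**Example 2.2** *Exact minimizers of $O$ fail C4.* In $\mathbf R^3$, take three points in the plane $x_3=0$ and two at $(0,0,h)$. Each projected median lies in the range of the first three projections, and equals their maximum when $hu_3$ is large. So, as $h\to\infty$, the first two coordinates of any minimizer of $O$ tend to the center of the smallest disc containing the three points. For the points $(\pm1,0)$ and $(\cos a,\sin a)$, this center is the origin. Moving the third point radially outward by $a^2/4$ moves the center by an amount asymptotic to $a/4$ as $a\to0$. □

## 3 A Stable Median and Its Performance

### 3.1 The main result

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $d$, some functional $\psi$ defined on all distributions in $\mathbf R^d$ has the following properties.*

(i) *$\psi(aQX+b)=aQ\psi(X)+b$ for $a>0$, orthogonal $Q$, and $b\in\mathbf R^d$.*

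(ii) *$O(\psi(F);F)\le C\,r(F)$ for every $F$.*

(iii) *$\psi$ satisfies C4 with $L=C$. More generally, if $X$ and $Y$ are jointly distributed with distributions $F$ and $G$, then for every $\delta\ge0$,*
$$\|\psi(F)-\psi(G)\|\le C\max\Big\{\delta,\ \mu(F,G),\ \big(s(F)\vee s(G)\big)\,P(\|X-Y\|>\delta)^{1/2}\Big\}.\tag{2}$$

By Lemma 2.1(iii), inequality (2) does contain C4. From (1) and part (ii),
$$\|\psi(F)-x\|\le(C+1)\,O(x;F)\qquad\text{for all }x\text{ and }F.\tag{3}$$

### 3.2 Performance analysis

#### 3.2.1 Property C3

**Corollary 3.1** *If $F$ is H-symmetric about $\theta$ and has unique medians, or if $F$ is centrally symmetric about $\theta$, then $\psi(F)=\theta$.*

Indeed, $O(\theta;F)=0$ in both cases. Example 2.1 shows that the condition on medians cannot simply be dropped.

#### 3.2.2 Robustness considerations

**Corollary 3.2** (i) *At every dataset of size $n$, the replacement breakdown point of $\psi$ is $\lfloor(n+1)/2\rfloor/n$.*

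(ii) *Let $F$ be H-symmetric about $\theta$, and let $\varepsilon<1/2$. Let $b(\varepsilon)$ be the supremum, over unit vectors $u$, of the maximum bias of the univariate median about $u'\theta$ under $\varepsilon$-contamination of $u'X$. Then*
$$\sup_H\|\psi((1-\varepsilon)F+\varepsilon H)-\theta\|\le(C+1)\,b(\varepsilon).$$
*For $F=N(\theta,I)$, no translation equivariant functional has maximum bias below $b(\varepsilon)$.*

(iii) *If $F$ has unique medians, then $\psi$ is weakly continuous at $F$. In particular, the sample version converges almost surely to $\psi(F)$, whether or not $F$ is symmetric.*

PROOF. (i) If fewer than $n/2$ points are replaced, Lemma 2.1(iv) and (3) keep $\psi$ bounded. No translation equivariant estimator does better (Lopuhaä and Rousseeuw (1991)).

(ii) The upper bound is (3). The lower bound is the usual two-point argument (see He and Simpson (1993)). Here $b=b(\varepsilon)$ solves $2\Phi(b)=1/(1-\varepsilon)$. The maximum of two standard normal densities with centers $2b$ apart has integral $2\Phi(b)$, so the two distributions have a common $\varepsilon$-contamination.

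(iii) Let $F_n\to F$ weakly, and realize the distributions by vectors $X_n\to X$ almost surely. Tightness bounds $s(F_n)$. If $u_n\to u$, then $\mathrm{Med}(u_n'X_n)$ and $\mathrm{Med}(u_n'X)$ both tend to the unique median of $u'X$. By compactness of the sphere, $\mu(F_n,F)\to0$. Now apply (2) with $\delta$ arbitrarily small. □

#### 3.2.3 Sampling error

Here and below, $K$ denotes an absolute constant whose value may change between occurrences.

**Corollary 3.3** *Suppose that $P(u'(X-\theta)\le\sigma a)\ge1/2+a$ for all unit $u$ and $0<a\le a_0$. Let $0<\alpha<1$, and suppose that*
$$a:=\varepsilon+K\sqrt{(d+\log(1/\alpha))/n}\le a_0.$$
*Then, with probability at least $1-\alpha$, every dataset $G$ obtained from a random sample of size $n$ by replacing at most $\varepsilon n$ points satisfies $\|\psi(G)-\theta\|\le(C+1)\sigma a$.*

PROOF. By the Vapnik–Chervonenkis bound (van der Vaart and Wellner (1996)), with probability at least $1-\alpha$ all empirical halfspace probabilities differ from the true ones by less than $a-\varepsilon$. Every halfspace $\{x:u'(x-\theta)\le\sigma a\}$ then has $G$-probability exceeding $1/2$. Thus $O(\theta;G)\le\sigma a$, and (3) applies. □

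### 3.3 Proof of the main result

We start with a functional whose constants are of order $\sqrt d$ and halve them repeatedly.

Let $M\ge1$ be an absolute constant, to be fixed in the Appendix. Define $\Delta(F,G)$ as the least $\delta\ge\mu(F,G)$ for which some coupling $(X,Y)$ of $F$ and $G$ satisfies
$$M^2\big(s(F)\vee s(G)\big)^2\,P(\|X-Y\|>\delta)\le\delta^2.\tag{4}$$
The least value exists by weak compactness of the set of couplings. The quantity $\Delta$ is symmetric, invariant under rigid motions, and homogeneous under changes of scale. It is at most $M$ times the maximum in (2). We shall not need a triangle inequality for it.

Call a functional $A$, defined on all distributions, *$\kappa$-admissible* if it is orthogonally equivariant and
$$O(A(F);F)\le\kappa\,r(F),\qquad\|A(F)-A(G)\|\le\kappa\,\Delta(F,G).$$
Put $\varepsilon_0=1/100$. The following lemma is proved in the Appendix.

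**Lemma 3.1** *There are absolute constants $M$ and $\kappa_0\ge36$ with the following property. Suppose that a $\kappa$-admissible functional exists, where $\kappa\ge\kappa_0$, and put $\eta=1/\kappa$. Then on the class $\mathcal G=\{F:\eta/4\le r(F)\le\eta\}$ there is an orthogonally equivariant functional $t$ with*
$$\|t(F)-\theta(F)\|\le\varepsilon_0,\qquad\|t(F)-t(G)\|\le\varepsilon_0\kappa\,\Delta(F,G)\quad\text{whenever }\Delta(F,G)\le\eta.$$

PROOF OF THEOREM 3.1. (a) *A starting point.* Let $u$ be uniform on the unit sphere, and put $A(F)=d\,E_u[u\,\mathrm{Med}(u'X)]$. This is the functional of Durocher and Kirkpatrick. We have $d\,E[uu']=I$, and $\|d\,E[uf(u)]\|\le\sqrt d\,\sup|f|$ for real $f$. Hence $A$ is $(\sqrt d+1)$-admissible.

(b) *Halving.* Suppose that a $\kappa$-admissible functional exists, with $\kappa\ge\kappa_0$. Rescale the functional of Lemma 3.1 by putting $t_a(F)=a\kappa\,t((a\kappa)^{-1}F)$. On the class $\{a/4\le r\le a\}$ we have $\|t_a-\theta\|\le\varepsilon_0\kappa a$, and the Lipschitz bound $\varepsilon_0\kappa$ holds for pairs with $\Delta\le a$.

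If $r(F)=0$, put $\tilde A(F)=\theta(F)$. Otherwise put
$$\tilde A(F)=\sum_{j\in\mathbf Z}\phi_j(F)\,t_{2^{j+1}}(F),\qquad\phi_j(F)=\max\{0,\,1-|\log_2r(F)-j|\}.$$
This is a convex combination of points within $4\varepsilon_0\kappa\,r(F)$ of $\theta(F)$. Therefore $O(\tilde A(F);F)\le(1+4\varepsilon_0\kappa)r(F)$.

Let $r(F)\ge r(G)$ and $\Delta=\Delta(F,G)$. If $\Delta\ge r(F)/2$, then (1) gives $\|\tilde A(F)-\tilde A(G)\|\le(5+16\varepsilon_0\kappa)\Delta$.

Otherwise $r(G)>r(F)/2$, and the total variation distance between the two weight sequences is at most
$$\log_2r(F)-\log_2r(G)\le3\Delta/r(F).$$
The common part of the weights contributes at most $\varepsilon_0\kappa\Delta$ to the difference $\tilde A(F)-\tilde A(G)$. By (1), any point used for $F$ is within $(8\varepsilon_0\kappa+3)r(F)$ of any point used for $G$. Hence $\|\tilde A(F)-\tilde A(G)\|\le(25\varepsilon_0\kappa+9)\Delta$.

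All of these constants are at most $\kappa/2$, so $\tilde A$ is $\kappa/2$-admissible. Starting from (a) with $\kappa=2^m\kappa_0\ge\sqrt d+1$, we obtain a $\kappa_0$-admissible functional.

(c) *Equivariance.* The $\kappa_0$-admissible functionals form a convex set which is compact for pointwise convergence. For such an $A$, the map $b\mapsto A(F+b)-b$ is bounded and continuous. Its average over $\|b\|\le R$ is again $\kappa_0$-admissible, and any cluster point of these averages as $R\to\infty$ is translation equivariant.

The commuting continuous affine maps $A\mapsto a^{-1}A(a\,\cdot)$, $a>0$, preserve the compact convex set of translation equivariant $\kappa_0$-admissible functionals. By the Markov–Kakutani theorem they have a common fixed point $\psi$. It satisfies (i)–(iii) with $C=M\kappa_0$. □

## 4 Concluding Discussion

For $d\ge2$, stochastic order cannot be preserved by any robust rigid-body equivariant measure. Its main quantitative consequence can nevertheless be kept. Up to an absolute constant, one multivariate median matches the univariate median both under small errors in all observations and under gross errors in some. Halfspace symmetry serves here as more than a model: the distance $r(F)$ from it sets the scale of the construction at every distribution.

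The result has limits. Affine equivariance must be given up, as Theorem 2.1 shows. The proof uses compactness and separation, gives no algorithm, and yields a very large constant. The best constant in C4 exceeds one, but we do not know its value. It also remains open whether an explicit, efficiently computable estimator satisfies Theorem 3.1.

## Appendix: Proof of Lemma 3.1

Fix a $\kappa$-admissible functional $A$, and put $\eta=1/\kappa\le1$. Duality reduces the lemma to showing that $\theta$ moves little along certain random walks on distributions. We then prove two opposing facts. The increments of $\theta$ along such a walk are nearly parallel over long periods (Lemma A.2), but $\theta$ can hardly move in a direction that varies slowly (Lemma A.3).

### A.1 Reduction to a Markov chain inequality

This step adapts the duality of Ball (1992). We seek points $t(F)$, $F\in\mathcal G$, satisfying
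$$\|t(F)-\theta(F)\|^2\le\varepsilon_0^2,\qquad\|t(F)-Qt(G)\|^2\le\varepsilon_0^2\kappa^2\Delta(F,QG)^2.$$
The second condition is imposed for all orthogonal $Q$ with $\Delta(F,QG)\le\eta$. Taking $F=QG$ shows that it includes equivariance.

By Tychonoff's theorem, it suffices to satisfy finitely many of the conditions. These involve distributions $G_1,\dots,G_J$ and a finite set of *edges* $e=(j,k,Q_e)$, with lengths $\delta_e=\Delta(G_j,Q_eG_k)\le\eta$. We may assume that each edge comes with its reverse $\bar e=(k,j,Q_e^{-1})$, which expresses the same condition.

Write the conditions as $f_i\le0$. The $f_i$ are convex and bounded below, and their maximum is coercive. If the conditions have no common solution, separation gives a convex combination of the $f_i$ with positive infimum. After a small perturbation, all its weights are positive.

It therefore suffices to treat arbitrary weights $b_j>0$ and $a_e=a_{\bar e}>0$. Normalize them so that the numbers
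$$\pi_j=b_j+\kappa^2\sum_{e\text{ from }j}a_e\delta_e^2$$
sum to one. We must find $t_1,\dots,t_J$ with
$$\sum_jb_j\|t_j-\theta(G_j)\|^2+\sum_ea_e\|t_j-Q_et_k\|^2\le\varepsilon_0^2.\tag{A.1}$$

Define a Markov chain $(Z_i)$ whose states are pairs $z=(j,Q)$, with $Q$ orthogonal. The state $z$ carries the distribution $F_z=QG_j$. From $(j,Q)$ the chain moves to $(k,QQ_e)$ with probability $a_e/(N\pi_j)$, for each edge $e=(j,k,Q_e)$, and otherwise stays put. Here $N$ is an even integer so large that the probability of staying is at least $1/2$.

Start the chain from the product of $\pi$ and Haar measure. It is then stationary and reversible, and its transition operator $T$ has spectrum in $[0,1]$. Write $\theta_i=\theta(F_{Z_i})$, $A_i=A(F_{Z_i})$ and $\Delta_i=\Delta(F_{Z_i},F_{Z_{i+1}})$. Then
$$\Delta_i\le\eta,\qquad E[\Delta_i^2\mid Z_i]\le\eta^2/N,\tag{A.2}$$
and admissibility of $A$ gives
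$$\|A_i-\theta_i\|\le2,\qquad\|A_{i+1}-A_i\|\le1,\qquad E[\|A_{i+1}-A_i\|^2\mid Z_i]\le1/N.\tag{A.3}$$

For square integrable $f$ we have $E\|f(Z_k)-f(Z_0)\|^2=2\langle f,(I-T^k)f\rangle$. We shall use this identity, through the spectral theorem, together with
$$k(1-\lambda)\lambda^k\le1-\lambda^k\le k(1-\lambda),\qquad0\le\lambda\le1.\tag{A.4}$$

Put $t(z)=E[\theta_N\mid Z_0=z]$. Then $t(j,Q)=Qt_j$, where $t_j=t(j,I)$. The first sum in (A.1) is at most $E\|t(Z_0)-\theta_0\|^2$, and hence at most $E\|\theta_N-\theta_0\|^2$. The second sum equals $NE\|t(Z_1)-t(Z_0)\|^2$, which obeys the same bound by (A.4). So it remains to prove
$$E\|\theta_N-\theta_0\|^2\le\varepsilon_0^2/2.\tag{A.5}$$

### A.2 Forward and backward martingales

We use the decomposition of Lyons and Zheng (1988), in the discrete form of Naor, Peres, Schramm and Sheffield (2006). For a stationary reversible chain $(W_i)$ and a bounded vector function $f$ of two states, put
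$$\xi_i^\pm=f(W_i,W_{i\pm1})-E[f(W_i,W_{i+1})\mid W_i].$$
Then
$$f(W_i,W_{i+1})-f(W_i,W_{i-1})=\xi_i^+-\xi_i^-.\tag{A.6}$$
The $\xi_i^+$ are martingale differences in forward time, and the $\xi_i^-$ are martingale differences in backward time. Given $W_i$, each has second moment at most $E[\|f(W_i,W_{i+1})\|^2\mid W_i]$. We always sum (A.6) over odd $i$.

Applied to the increments of $A$, this writes $A_k-A_0$, for even $k$, as the difference of two martingale sums. By (A.3), their increments are bounded by $2$ and have conditional second moments at most $1/N$. Doob's inequality and the Burkholder–Rosenthal inequality, with $\|A_i-\theta_i\|\le2$, give
$$E\max_{k\le\ell,\ k\text{ even}}\|\theta_k-\theta_0\|^2\le K(1+\ell/N),\qquad E\|\theta_N-\theta_0\|^4\le K.\tag{A.7}$$

### A.3 Approximate centers lie near a line

For points $c_1,\dots,c_4$, let $q(c_1,\dots,c_4)$ be the minimum over lines of the sum of their squared distances to the line. For nonnegative definite $S$, write $\|x\|_S=(x'Sx)^{1/2}$.

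The next lemma makes quantitative the convexity argument for uniqueness of the $L^2$ median (Milasevic and Ducharme (1987)). The norm is adapted to the distribution, in the spirit of Tyler (1987), and the constraint on its trace removes the dimension.

**Lemma A.1** *Let $R\ge1\ge\eta$. Let $Y_1,\dots,Y_4$ be jointly distributed random vectors. Let $c_1,\dots,c_4$ be points at mutual distances at most $R$, with $O(c_j;F_{Y_j})\le\eta$.*

*For $j=1,4$, let $S_j$ minimize $E(R+\|Y_j-c_j\|_S)^{-1}$ over nonnegative definite $S$ of trace at most one, and put*
$$w_j(x)=(R+\|x-c_j\|_{S_j})^{-1},\qquad\Lambda_j=Ew_j(Y_j).$$
*Suppose that $V_1,V_4$ are nonnegative random variables such that all $\|Y_i-Y_j\|\le V_1+V_4$ on an event $\mathcal E$ of probability $1-p$. Then*
$$q(c_1,\dots,c_4)\le KR\Big(\eta+\zeta+\frac p{\Lambda_1\vee\Lambda_4}\Big),\qquad\zeta=\sum_{j=1,4}\frac{E[w_j(Y_j)(V_j+V_j^2)]}{\Lambda_j}.$$

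PROOF. By symmetry, assume $\Lambda_1\ge\Lambda_4$. Let $c$ be the average of the $c_j$, and let $\Pi$ be the orthogonal projection onto the span of their differences. Put $S=(S_1+S_4+\Pi)/5$, which has trace at most one. Define
$$v(x)=(R+\|x-c\|_S)^{-1},\qquad f_j(x)=\|x-c_j\|_S-\|x-c\|_S.$$
Then $|f_j|\le R$. Replacing $c$ by $c_j$ changes $v$ by a factor of at most $2$. Hence $v\le2\sqrt5\,w_j$ for $j=1,4$, and minimality of $S_1$ gives
$$Ev(Y_1)\ge\Lambda_1/2.\tag{A.8}$$

Put $V=V_1+V_4$. On $\mathcal E$ we have $v(Y_i)\le(1+V)v(Y_j)$ for all $i,j$. On that event, therefore, $v(Y_1)V\le Kw_1(Y_1)V_1$ if $V_1\ge V_4$, and $v(Y_1)V\le Kw_4(Y_4)(V_4+V_4^2)$ otherwise. It follows that
$$E[v(Y_1)V;\mathcal E]\le K\zeta\Lambda_1.\tag{A.9}$$

We need three estimates for the $f_j$.

(a) *For every $x$, $\sum_jf_j(x)\ge q\,v(x)/10$.*

Choose a unit vector $e$ with $S^{1/2}(x-c)=\|x-c\|_S\,e$. Let $y_j=S^{1/2}(x-c_j)$, and let $y_j^\perp$ be its component orthogonal to $e$. We have $\sum e'y_j=4\|x-c\|_S$ and $\|y_j\|\le1/v(x)$, so
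$$\sum_jf_j(x)=\sum_j(\|y_j\|-e'y_j)\ge\tfrac12v(x)\sum_j\|y_j^\perp\|^2.$$
Since $5S-\Pi$ is nonnegative definite, $\Pi=LS^{1/2}$ for a matrix $L$ of norm at most $\sqrt5$. Also, $y_j^\perp$ is the component of $S^{1/2}(c-c_j)$ orthogonal to $e$. Thus $c_j$ lies within $\sqrt5\|y_j^\perp\|$ of a line through $c$ containing $c+Le$. This proves (a).

(b) *For all $x$ and $y$, $|f_j(y)-f_j(x)|\le8R\,v(x)\|y-x\|$.*

Put $a=1/v(x)$. If $a\le4R$, use that $f_j$ is 2-Lipschitz. If $\|y-x\|\ge a/4$, use $|f_j|\le R$. In the remaining case, $\|\cdot-c\|_S\ge a/2>2R$ on the segment from $x$ to $y$. There the gradient of $f_j$ is $S^{1/2}$ times a difference of two unit vectors, and this difference has norm at most $2R/(a/2)$.

(c) *We have $Ef_j(Y_j)\le K\eta R\,Ev(Y_j)$.*

For fixed $u$, the function $h\mapsto E(|u'Y_j-h|-|u'(Y_j-c_j)|)$ is minimized at $\mathrm{Med}(u'Y_j)$, which lies within $\eta\|u\|$ of $u'c_j$. Between these two points, its slope is at most $2P(|u'(Y_j-c_j)|\le\eta\|u\|)$ in absolute value. Consequently,
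$$E\big(|u'(Y_j-c_j)|-|u'(Y_j-c)|\big)\le2\eta\|u\|\,P\big(|u'(Y_j-c_j)|\le R\|u\|\big).$$
Now let $u$ have distribution $N(0,S)$, so that $E_u|u'x|=\sqrt{2/\pi}\,\|x\|_S$. It suffices to show that
$$E_u\big[\|u\|\,\mathbf I\{|u'x|\le R\|u\|\}\big]\le5R/(R+\|x\|_S).\tag{A.10}$$

The left side is at most one, which suffices if $\sigma=\|x\|_S\le4R$. Otherwise write $u=gSx/\sigma+\tilde u$, where $g=u'x/\sigma$ is standard normal and independent of $\tilde u$. We have $\|Sx\|/\sigma\le1$ and $E\|\tilde u\|^2\le1$. The event in (A.10) implies $|g|\le2R\|\tilde u\|/\sigma$, and hence $\|u\|\le2\|\tilde u\|$. So the left side is at most $4R/\sigma$, which proves (A.10).

To finish, combine (a), (b) and (A.9), using $|f_j|\le R$ outside $\mathcal E$:
$$\frac q{10}\,Ev(Y_1)\le\sum_jEf_j(Y_1)\le\sum_jEf_j(Y_j)+KR\zeta\Lambda_1+8Rp.$$
By (A.9) and $v\le1$, we also have $Ev(Y_j)\le Ev(Y_1)+K\zeta\Lambda_1+p$. Apply (c), divide by $Ev(Y_1)$, and use (A.8). □

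**Lemma A.2** *Let $\tau\ge1$ be an integer, $\ell=(\tau+2)N$, and $q=q(\theta_0,\theta_N,\theta_{\ell-N},\theta_\ell)$. If $0<\beta<1$, $R\ge1$ and $M^2\ge128R$, then*
$$P(q>\beta^2/100)\le K\Big(\frac\tau R+\frac R{\beta^2}\Big(\tau\eta+\frac{R^2}{M^2}\Big)\Big).$$

PROOF. We let a single observation travel along the chain. For each edge $e=(j,k,Q_e)$, choose a coupling $\gamma_e$ of $G_j$ and $Q_eG_k$ satisfying (4) with $\delta=\delta_e$. Arrange that $\gamma_{\bar e}$ is the image of $\gamma_e$ under $(x,y)\mapsto(Q_e^{-1}y,Q_e^{-1}x)$. When $e=\bar e$, this is achieved by averaging.

Given $Z_0$, draw $X_0$ from $F_{Z_0}$. When $Z$ moves from $(j,Q)$ along $e$, move $X$ according to the coupling $\gamma_e$ rotated by $Q$. When $Z$ stays put, so does $X$. The chain $W_i=(Z_i,X_i)$, $0\le i\le\ell$, is stationary and reversible. Given the whole path of $Z$, each $X_i$ has distribution $F_{Z_i}$.

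Let $\mathcal E$ be the event that $\|X_{i+1}-X_i\|\le\Delta_i$ for all $i<\ell$. Apply (A.6) to the increment of $X$, replaced by zero when its length exceeds that of the edge. Let $V_1$ and $V_4$ be twice the largest norms of the partial sums of the $\xi_i^+$ and of the $\xi_i^-$, respectively. On $\mathcal E$, any two of the $X_k$ with $k$ even are within $V_1+V_4$ of each other. By (A.2) and Doob's inequality,
$$E[V_1^2\mid W_0]\le K\tau\eta^2,\qquad E[V_4^2\mid W_\ell]\le K\tau\eta^2.\tag{A.11}$$

Condition on the path of $Z$. We shall apply Lemma A.1 to $X_0,X_N,X_{\ell-N},X_\ell$, with the corresponding $\theta$'s as centers. Choose a minimizing matrix for each $G_j$ and rotate it for the states $(j,Q)$. Then $w_1(X_0)/\Lambda_1$ is a function of $W_0$ with mean one, and $w_4(X_\ell)/\Lambda_4$ is a function of $W_\ell$ with mean one. By (A.11), the resulting function $\zeta$ of the path satisfies $E\zeta\le K\tau\eta$.

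Call the path *good* if

- all $\theta_k$, for even $k\le\ell$, are within $R$ of each other,
- $\sum_{i<\ell}\Delta_i^2\le R\eta^2$, and
- $E[V_1+V_4\mid Z]\le1/8$.

By (A.2), (A.7) and (A.11), the path fails to be good with probability at most $K(\tau/R+\tau\eta)$.

On a good path, let $s_*$ be the minimum of $s(F_{Z_k})$ over even $k\le\ell$, attained at $k_*$. Lemma 2.1(iv) gives $s_*\ge\eta/4$. Every step has an even endpoint, so (4) yields
$$p=P(\mathcal E^c\mid Z)\le\frac{R\eta^2}{M^2s_*^2}\le\frac18.$$
With conditional probability at least $3/4-1/8-1/8$, the event $\mathcal E$ occurs, $V_1+V_4\le1$, and $\|X_{k_*}-\theta_{k_*}\|\le3s_*$. In that case $\|X_0-\theta_0\|\le3s_*+1+R$. Hence $\Lambda_1\ge1/(6(R+s_*))$, and so $p/\Lambda_1\le KR^2/M^2$.

Lemma A.1 now gives $q\le KR(\eta+\zeta+R^2/M^2)$ on good paths. Markov's inequality completes the proof. □

### A.4 Motion in slowly varying directions

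Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma A.3** *Let $U$ be a measurable $d\times d$ matrix function of the state, and write $U_i=U(Z_i)$. If $\|U\|_{HS}\le1$ and $NE\|U_1-U_0\|_{HS}^2\le\alpha^2$, then*
$$E\|U_0(\theta_N-\theta_0)\|\le K(\alpha+\eta).$$

PROOF. Let $D_z=\{x:O(x;F_z)\le2\eta\}$. This is a compact convex set containing $\theta(F_z)$, and by (1) it lies within $3\eta$ of that point.

The Hausdorff distance between $D_z$ and $D_y$ is at most $3\delta$, where $\delta=\Delta(F_z,F_y)$. Indeed, if $x\in D_z$, then $O(x;F_y)\le2\eta+\delta$ and $\|x-\theta(F_y)\|\le3\eta+\delta$. By convexity, moving $x$ the fraction $\delta/(\eta+\delta)$ of the way to $\theta(F_y)$ brings it into $D_y$.

Let $h_z$ be the support function of $D_z-A(F_z)$. It is 5-Lipschitz, by (A.3). With $g$ standard normal in $\mathbf R^d$, define
$$\Gamma(z)=E_g\big[g\,h_z(U(z)'g)\big],$$
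the Steiner point of $U(z)(D_z-A(F_z))$. We use the facts that $\|E[gf(g)]\|^2\le Ef(g)^2$ for real $f$, and that $E\|U'g\|^2=\|U\|_{HS}^2$. They give, first,
$$\|\Gamma(Z_i)-U_i(\theta_i-A_i)\|\le3\eta.\tag{A.12}$$

Next consider
$$\omega(z,y)=\Gamma(y)-\Gamma(z)+U(z)\big(A(F_y)-A(F_z)\big).$$
In $\Gamma(y)$, first replace $U(y)$ by $U(z)$, and then $D_y$ by $D_z$. What remains is exactly $\Gamma(z)-U(z)(A(F_y)-A(F_z))$. Hence
$$\|\omega(z,y)\|\le5\|U(y)-U(z)\|_{HS}+3\Delta(F_z,F_y).$$
Applying (A.6) to $\omega$ and using (A.2), we obtain
$$E\Big\|\Gamma(Z_N)-\Gamma(Z_0)+\sum_{i<N,\ i\text{ odd}}U_i(A_{i+1}-A_{i-1})\Big\|\le K(\alpha+\eta).\tag{A.13}$$

It remains to replace $U_i$ by $U_0$. Write $A_{i+1}-A_{i-1}=\xi_i^+-\xi_i^-$ as in (A.6). Then
$$\sum(U_i-U_0)(A_{i+1}-A_{i-1})=\sum(U_i-U_0)\xi_i^+-\sum(U_i-U_N)\xi_i^--(U_N-U_0)\sum\xi_i^-.$$
By (A.4), $E\|U_i-U_k\|_{HS}^2\le\alpha^2$ for $0\le i,k\le N$. The first two terms on the right are sums of forward and backward martingale differences, so by (A.3) each has second moment at most $\alpha^2$. The third has expected norm at most $\alpha$, by the Cauchy–Schwarz inequality.

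Thus the sum in (A.13) may be replaced by $U_0(A_N-A_0)$. Substitute (A.12), and note that $E\|(U_N-U_0)(\theta_N-A_N)\|\le2\alpha$. The terms in $A$ cancel, leaving the assertion. □

### A.5 Completion of the proof

Put $\beta=\varepsilon_0/2$ and $\rho=P(\|\theta_N-\theta_0\|>\beta)$. By (A.7),
$$E\|\theta_N-\theta_0\|^2\le\beta^2+K\sqrt\rho.\tag{A.14}$$

Let $e$ be the unit vector in the direction of $\theta_N-\theta_0$ if this increment has length exceeding $\beta$, and let $e=0$ otherwise. For an integer $\tau\ge1$, put
$$B(z)=E[ee'\mid Z_0=z],\qquad U=T^{\tau N}B.$$
Then $\|U\|_{HS}\le1$, and (A.4) gives
$$NE\|U_1-U_0\|_{HS}^2=2N\langle B,(I-T)T^{2\tau N}B\rangle\le1/\tau.$$
By Lemma A.3,
$$\langle B,T^{\tau N}B\rangle=E[e'U_0e]\le K(\tau^{-1/2}+\eta)/\beta.\tag{A.15}$$

Define $\tilde e$ like $e$, but from the increment $\theta_\ell-\theta_{\ell-N}$, where $\ell=(\tau+2)N$. By reversibility and the Markov property,
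$$E(e'\tilde e)^2=\langle B,T^{\tau N}B\rangle,$$
$$P(e\ne0,\ \tilde e\ne0)=\langle\mathrm{tr}\,B,\,T^{\tau N}\mathrm{tr}\,B\rangle=E\big(T^{\tau N/2}\mathrm{tr}\,B\big)^2\ge\rho^2.$$

Suppose that $q\le\beta^2/100$ and that $e$ and $\tilde e$ are both nonzero. The four centers are then within $\beta/10$ of one line. Each of $e$ and $\tilde e$ makes with this line an angle whose sine is at most $1/5$, so $(e'\tilde e)^2\ge1/2$. Combining this with (A.15) and Lemma A.2, we get
$$\rho^2\le K\Big(\frac{\tau^{-1/2}+\eta}\beta+\frac\tau R+\frac R{\beta^2}\Big(\tau\eta+\frac{R^2}{M^2}\Big)\Big).$$

Choose $\tau$ large, then $R$ large, and finally $M$ and $\kappa_0$ large, with $M^2\ge128R$. These choices are absolute: none depends on $d$, $\kappa$, $N$ or the distributions. For all $\kappa\ge\kappa_0$, they make the last term in (A.14) at most $\varepsilon_0^2/4$. This proves (A.5), and with it Lemma 3.1. □
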